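# Many factors in noisy and asynchronous high frequency data: optimal rates and the $n^{2/3}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the covariance structure of $d$ assets driven by $r$ known or latent factors, when each price is recorded $n$ times, asynchronously and with noise. We sharpen the rates of Lu and Xiu (2016), who hold $r$ fixed, and extend them to growing $r$. In a sufficiently large cross-section, and without feedback from idiosyncratic shocks to the factors, the minimax entrywise rate for the idiosyncratic covariance matrix is $\psi_n=(n^{-1/4}+r^{3/2}/n)\sqrt{\log d}$. Under $\ell_q$-sparsity of level $m_d$, the minimax operator norm rate for the precision matrix is $m_d\psi_n^{1-q}$. Thus $\sqrt n$ factors cost nothing, and consistency is possible exactly when $\psi_n\to0$, which allows almost $n^{2/3}$ factors. With arbitrary feedback we obtain a slower rate for large $r$, but the same threshold.

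**Keywords:** High-dimensional data, diverging number of factors, pre-averaging, cross-fitting, PCA, minimax lower bound.

## 1 Introduction

The theory of Ross (1976) explains the comovement of asset prices by common factors, but does not say how many there are. Empirical work has by now proposed hundreds (Harvey, Liu, and Zhu, 2016). It is therefore natural to ask how many factors a sample of intraday prices can support.

Microstructure noise makes this question delicate. It reduces $n$ transactions to about $\sqrt n$ informative returns, which suggests that $r$ must be much smaller than $\sqrt n$. A count of degrees of freedom points the same way. A regression on $K$ pre-averaged returns uses up $r$ of them, each with variance of order $1+K^2/n$. This biases the residual variance by about $r(1+K^2/n)/K\ge 2r/\sqrt n$.

We show that $\sqrt n$ is not the limit. Our estimator shortens the pre-averaging window as $r$ grows, and multiplies residuals whose loadings come from two different parts of the sample. It attains the rate

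$$\psi_n=\Big(n^{-1/4}+\frac{r^{3/2}}{n}\Big)\sqrt{\log d}$$

for the idiosyncratic covariance matrix, and $m_d\psi_n^{1-q}$ for the precision matrix. If the factors are latent, $rm_d/d$ is added to $\psi_n$. A lower bound shows that both terms of $\psi_n$ are necessary, even when the factors are observed continuously and without error. For $r$ beyond $n^{1/4}\sqrt{\log d}$, we attain $\psi_n$ under a no-feedback condition. Consistency up to the threshold does not need that condition.

Our starting point is Lu and Xiu (2016), later extended by Dai, Lu, and Xiu (2019). For fixed $r$, Lu and Xiu obtain the entrywise rate $n^{-1/4+\delta/2}\sqrt{\log d}$ with $\delta>0$, plus $m_d/\sqrt d$ for latent factors, and their precision matrix bound carries a factor $m_d^3$. Related estimators are studied by Aït-Sahalia and Xiu (2017) without noise, and by Kim, Liu, and Wang (2018), Fan and Kim (2018), and Shin, Kim, and Fan (2023) with noise. The last paper applies the POET method of Fan, Liao, and Mincheva (2013) and reaches $n^{-1/4}\sqrt{\log d}+m_d/d$ for bounded $r$. It also allows jumps and heavy tails, which we do not.

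A second literature lets the number of observed factors grow. It includes Fan, Liao, and Mincheva (2011) at low frequency, and Fan, Furger, and Xiu (2016) and Koike (2020) at high frequency. Koike's general theory requires $r$ times the entrywise error to vanish, which under noise means $r=o(n^{1/4})$. Chen, Mykland, and Zhang (2024) and Shin and Kim (2024) estimate high-dimensional regression coefficients from noisy prices. We know of no result for the present problem that reaches $r\asymp\sqrt n$, and of no lower bound for it that depends on $r$.

Several of our tools are borrowed. Pre-averaging is due to Jacod, Li, Mykland, Podolskij, and Vetter (2009), and the thresholding argument to Bickel and Levina (2008). Estimating two nuisance parameters on separate subsamples is the double cross-fitting of Newey and Robins (2018). Our treatment of latent factors uses portfolios as proxies, in the spirit of Fan and Liao (2022). The lower bound uses the Le Cam–Assouad method of Cai and Zhou (2012) and the diagonalization of the noise in Gloter and Jacod (2001) and Tao, Wang, and Zhou (2013). To these we add a prior on the loadings that masks the lowest frequencies of the data.

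Section 2 states the model and Section 3 defines the estimators. Section 4 gives the upper and lower bounds, and Section 5 discusses tuning. Proofs are in the appendices.

## 2 Model set-up and assumptions

For a matrix $A$, we write $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_{\rm MAX}$ for the operator, Frobenius and entrywise maximum norms, and $\|A\|_{\rm row}$ for the largest Euclidean norm of a row. We put $\|A\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\rm F}$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\iota_j$ is the $j$th coordinate vector. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the assumptions. Limits are taken as $n,d\to\infty$, and "w.h.p." means with probability tending to one.

On $[0,1]$, the $d$ log-prices and the $r$ factors follow

$$Y_t=\beta X_t+Z_t,\qquad X_t=\int_0^t h_sds+\int_0^t\eta_sdW_s,\qquad Z_t=\int_0^t f_sds+\int_0^t\gamma_sdB_s.$$

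Here $W$ and $B$ are independent Brownian motions for a filtration $(\mathcal F_t)$. With $e_t=\eta_t\eta_t^\intercal$ and $g_t=\gamma_t\gamma_t^\intercal$, define

$$\mathrm E=\int_0^1e_tdt,\qquad \Gamma=\int_0^1g_tdt,\qquad \Sigma=\beta\mathrm E\beta^\intercal+\Gamma .$$

**Assumption 1.** *The coefficients are progressively measurable. The quantities $\|h_t\|$, $|f_{j,t}|$ and $g_{jj,t}$ are at most $C$, and the eigenvalues of $e_t$ lie in $[C^{-1},C]$.*

No smoothness of the volatilities is required.

**Assumption 2.** *The matrix $\beta$ is deterministic, $\|\beta\|_{\rm MAX}\le C$, and the eigenvalues of $\beta^\intercal\beta/d$ lie in $[C^{-1},C]$.*

**Assumption 3.** *Almost surely, $\lambda_{\min}(\Gamma)\ge C^{-1}$ and $\max_j\sum_k|\Gamma_{jk}|^q\le m_d$, where $q\in[0,1)$, $m_d\ge1$ and $0^0=0$.*

**Assumption 4.** *For $l=1,\dots,n$ we observe $Y^\star_{j,l}=Y_{j,t^j_l}+\varepsilon^y_{j,l}$, where $t^j_l\in[(l-1)/n,l/n]$ is a stopping time. Known factors are observed in the same way, at their own times and with noise $\varepsilon^x_l$. The vectors $\varepsilon_l=(\varepsilon^y_l,\varepsilon^x_l)$ are centered, independent over $l$, and independent of $\mathcal F_1$. Moreover $\|\varepsilon^y_{j,l}\|_{\psi_2}\le C$.*

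Up to a constant factor in $n$, this covers refresh time sampling with gaps of order $1/n$. The next assumption measures cross-sectional dependence.

**Assumption 5.** *For some $\rho_d\ge1$ and all unit vectors $y$ and $w$,*

$$\|g_t\|\le\rho_d,\qquad \|f_t\|^2\le\rho_d,\qquad \|y^\intercal\varepsilon^y_l\|^2_{\psi_2}\le\rho_d,\qquad \|w^\intercal\varepsilon^x_l\|_{\psi_2}^2\le\rho_d/d.$$

The last bound says that a factor is no noisier than a diversified portfolio. For fixed $r$ our theorems allow $\rho_d\asymp d$. Assumption 5 then only asks that the factor noise be sub-Gaussian.

Our last assumption is optional, and we give rates with and without it.

**Assumption 6 (no feedback).** *$B$ is also a Brownian motion for the filtration $\mathcal F_t\vee\sigma(X_s:s\le1)$.*

This permits stochastic volatility and leverage in both $X$ and $Z$, and it lets $g_t$ depend on the factors. It prevents idiosyncratic shocks from driving the future dynamics of the factors.

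## 3 Estimation

Let $K$ be a multiple of 6, and put $J=K/6$ and $k_n=\lfloor n/(K+1)\rfloor$. Define

$$\varphi_l=\sqrt K\sin\frac{\pi l}{2k_n},\qquad w_l=\varphi_{l-1}-\varphi_l,\qquad s_l=(-1)^{\min(l,\,2k_n+1-l)}.$$

For a series $V_1,\dots,V_n$ and each window $i=1,\dots,K$, let

$$\bar V_i=\sum_{l=1}^{2k_n}w_lV_{(i-1)k_n+l},\qquad \check V_i=\sum_{l=1}^{2k_n}s_lw_lV_{(i-1)k_n+l}.$$

The first sum is a pre-averaged return. The second has the same noise covariance and almost no signal, so it serves as a bias correction.

Cut the odd windows into three consecutive groups of $J$, and do the same with the even windows. This gives six *folds* $a=1,\dots,6$. Folds of the same parity use disjoint observations. Write $\langle\cdot\rangle_a$ for the average over the windows of fold $a$, and $\langle\cdot\rangle_0$ for the average over all windows. Set

$$\widehat\Pi_a=\langle\bar V\bar V^\intercal-\check V\check V^\intercal\rangle_a .$$

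Below we specify $V$, a matrix $Q_a$ that removes the factors, and an estimate $\widehat\Theta$ of $\beta\mathrm E\beta^\intercal$. Given these and a threshold $S$, the estimators are

$$\widetilde\Gamma=\frac1{12}\sum_{(a,b,c)}Q_b\widehat\Pi_aQ_c^\intercal,\qquad \widehat\Gamma^S=\big(\widetilde\Gamma_{jk}\mathbf 1_{\{|\widetilde\Gamma_{jk}|\ge S\}}\big),\qquad \widehat\Sigma=\widehat\Theta+\widehat\Gamma^S .$$

The sum runs over the twelve ordered triples of distinct folds with a common parity.

### 3.1 Known factors

Let $V$ stack $Y^\star$ and $X^\star$, and partition $\widehat\Pi_a$ accordingly. Put

$$\widehat\beta_a=\widehat\Pi_{a,12}\widehat\Pi_{a,22}^{-1},\qquad Q_a=(\mathbb I_d,\,-\widehat\beta_a),\qquad \widehat\Theta=\widehat\beta_0\widehat\Pi_{0,22}\widehat\beta_0^\intercal .$$

### 3.2 Unknown factors

Let $V=Y^\star$, and let $\widehat r$ be the number of eigenvalues of $\widehat\Pi_0$ above $d\sqrt S$. Let $\widehat P_a$ project on the leading $\widehat r$ eigenvectors of $\widehat\Pi_a$, and put

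$$Q_a=\mathbb I_d-\widehat P_a,\qquad \widehat\Theta=\widehat\Pi_0\widehat P_0 .$$

The loading estimate $F$ consists of the leading $\widehat r$ eigenvectors of $\widehat\Pi_0$, scaled to length $\sqrt d$.

## 4 Asymptotic properties

Let $\ell=\log(nd)$ and $\theta=\sqrt{K\ell/n}$. Put $\tau_n=0$ if Assumption 6 holds, and $\tau_n=r/K$ otherwise. With $C_0$ a sufficiently large constant, we require

$$\sqrt n\vee C_0r\le K\le 2r\sqrt n,\qquad r\rho_dK^2\le Cnd. \tag{1}$$

The upper bounds are uniform over models that satisfy the assumptions with the same constants.

### 4.1 Known factors

**Theorem 1.** *Let Assumptions 1–5 and (1) hold, and put*

$$\omega_n=\frac{K^{3/2}\sqrt\ell}{n}+\tau_n,\qquad \chi_n=\sqrt{\frac{(r\wedge\ell)K}{n}} .$$

*Suppose that $\omega_n\to0$ and $S=C_1\omega_n$ for a sufficiently large constant $C_1$. Then*

$$\begin{aligned}
\|\widehat\Gamma^S-\Gamma\|_{\rm MAX}&=O_p(\omega_n),\\
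\|\widehat\Gamma^S-\Gamma\|&=O_p(m_d\omega_n^{1-q}),\\
\|\widehat\Sigma-\Sigma\|_{\rm MAX}&=O_p(r\theta+\omega_n),\\
\|\widehat\Sigma-\Sigma\|_{\Sigma}&=O_p\big(\sqrt{rd}\,\chi_n^2+\sqrt r\,\chi_n+\sqrt{m_d}\,\omega_n^{1-q/2}\big),
\end{aligned}\tag{2}$$

*and $\|\widehat\beta_0-\beta\|_{\rm row}=O_p(\sqrt r\,\theta)$. If also $m_d\omega_n^{1-q}\to0$, then $\lambda_{\min}(\widehat\Sigma)\ge\lambda_{\min}(\Gamma)/2$ w.h.p., and*

$$\|(\widehat\Gamma^S)^{-1}-\Gamma^{-1}\|+\|\widehat\Sigma^{-1}-\Sigma^{-1}\|=O_p(m_d\omega_n^{1-q}).\tag{3}$$

### 4.2 Unknown factors

**Theorem 2.** *Let Assumptions 1–5 and (1) hold, and now put*

$$\omega_n=\frac{K^{3/2}\sqrt\ell}{n}+\tau_n+\frac{rm_d}{d},\qquad \chi_n=\sqrt{\frac{(r\wedge\ell)K}{n}}+\frac{m_d}{d}.$$

*Suppose that $\omega_n\to0$ and $S=C_1\omega_n$ for a sufficiently large constant $C_1$. Then $\widehat r=r$ w.h.p., and (2) holds. There is a matrix $H$ with $\|H\|+\|H^{-1}\|=O_p(1)$ such that*

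$$\|F-\beta H\|_{\rm row}=O_p\big(\sqrt r(\theta+m_d/d)\big).$$

*If also $m_d\omega_n^{1-q}\to0$, then $\lambda_{\min}(\widehat\Sigma)\ge\lambda_{\min}(\Gamma)/2$ w.h.p., and (3) holds.*

To compare with earlier work, fix $r$ and take $K\asymp\sqrt n$. Assumption 6 is then irrelevant, and $\omega_n\asymp n^{-1/4}\sqrt\ell+m_d/d$. Relative to Lu and Xiu (2016), the factor $n^{\delta/2}$ disappears, $m_d/\sqrt d$ becomes $m_d/d$, and $m_d^3$ becomes $m_d$. We do not revisit their bound for the estimated factor returns.

For fixed $r$, the $\Sigma$-norm bound reduces to

$$\sqrt{d/n}+\sqrt{m_d}\,\omega_n^{1-q/2}.$$

When $\log n\lesssim\log d$, the light-tailed case of Shin, Kim, and Fan (2023, Proposition 1 of the arXiv version) gives $\sqrt{d/n}\,\log d+m_d\omega_n^{1-q}$, and assumes $m_d=o(\sqrt d)$. Both terms are smaller here, and (2) needs only $m_d=o(d)$.

For growing $r$, substituting for $K$ gives the following.

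**Corollary 1.** *Let Assumptions 1–5 hold, with $\log n\lesssim\log d$ and $\psi_n\to0$. If the factors are unknown, suppose also that $rm_d/d\lesssim\psi_n$.*

*(i) Suppose that Assumption 6 holds and $(r+r^3/n)\rho_d\lesssim d$. Then $K\asymp\sqrt n\vee r$ can be chosen to satisfy (1), and $\omega_n\asymp\psi_n$.*

*(ii) Suppose only that $(r+r^{9/5}n^{-1/5})\rho_d\lesssim d$. Then $K\asymp\sqrt n\vee(rn/\sqrt\ell)^{2/5}$ can be chosen to satisfy (1), and*

$$\omega_n\lesssim n^{-1/4}\sqrt{\log d}+\Big(\frac{r^3\log d}{n^2}\Big)^{1/5}\to0 .$$

*This bound is of order $\psi_n$ when $r\lesssim n^{1/4}\sqrt{\log d}$.*

### 4.3 Lower bounds

Let $\mathcal M$ be the following class of models. There is no drift, $e_t=\mathbb I_r$, and $g_t=\Gamma$ is deterministic. Sampling is at the times $l/n$, with $\varepsilon^y_l\sim N(0,\mathbb I_d)$ and $\varepsilon^x_l=0$. The eigenvalues of $\Gamma$ and of $\beta^\intercal\beta/d$ lie in $[1/2,2]$, $\|\beta\|_{\rm MAX}\le2$, and $\max_j\sum_k|\Gamma_{jk}|^q\le m_d$. These models satisfy Assumptions 1–6 with bounded $\rho_d$.

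**Theorem 3.** *Let $r\le d/2$, $m_d\ge3$ and $\psi=\psi_n\wedge1$. Let $\Omega$ be any one of $\Gamma$, $\Gamma^{-1}$ and $\Sigma^{-1}$. Allow estimators to use $Y^\star$ and the whole path of $X$. There is $c_0>0$ such that, for all large $n$ and $d$,*

$$\inf_{\widehat\Gamma}\sup_{\mathcal M}\mathbb P\big(\|\widehat\Gamma-\Gamma\|_{\rm MAX}\ge c_0\psi\big)\ge\frac14,\qquad \inf_{\widehat\Omega}\sup_{\mathcal M}\mathbb P\big(\|\widehat\Omega-\Omega\|\ge c_0\psi\big)\ge\frac14 .$$

*If $m_d\psi^{1-q}\le C$ and $m_d\psi^{-q}\le d^{\gamma_0}$ for a fixed $\gamma_0<1/2$, the second bound holds with $c_0m_d\psi^{1-q}$ in place of $c_0\psi$.*

Under the conditions of Corollary 1(i) and Theorem 3, our rates for $\Gamma$, $\Gamma^{-1}$ and $\Sigma^{-1}$ are therefore minimax, whether or not the factors are known. In the cross-sections covered by Corollary 1(ii), and with any feedback, uniformly consistent entrywise estimation of $\Gamma$ is possible if and only if

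$$\log d=o(\sqrt n)\qquad\text{and}\qquad r^3\log d=o(n^2).$$

Two questions remain open. First, we do not know the optimal rate under feedback when $r\gg n^{1/4}\sqrt{\log d}$. The term $r/K$ resembles the bias under weak exogeneity studied by Mikusheva and Sølvsten (2025). Second, we do not claim that the term $rm_d/d$, or the last two bounds in (2), are optimal.

## 5 Practical considerations

### 5.1 Choice of the number of windows $K$

Without feedback, $K\approx\sqrt n$ is rate optimal for every $r\le\sqrt n/C_0$. For larger $r$, only its order of magnitude is needed. The proof that $\widehat r=r$ does not use the upper bound on $K$ in (1). One may therefore compute $\widehat r$ in a pilot run, tuned to an upper bound $r_{\max}$ for which the conditions of Theorem 2 hold, and then choose $K$ from $\widehat r$.

### 5.2 Choice of the threshold $S$

The proofs apply to any deterministic $S\ge C_1\omega_n$ with $S\to0$, with $S$ replacing $\omega_n$ in the statements. We have not optimized the constants or studied a data-driven choice of $S$.

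## Appendix A Proof of Theorems 1 and 2

### A.1 Two martingale inequalities

The first inequality is a standard matrix Bernstein bound, proved by the method of Ahlswede and Winter (2002).

**Lemma 1.** *Let $\xi_1,\dots,\xi_J$ be adapted symmetric $d'\times d'$ matrices, and let $\mathbb E_i$ denote expectation given the past. Suppose that $\|\mathbb E_i\xi_i\|\le\nu_0$ and $\|\mathbb E_i\xi_i^p\|\le p!\,\nu_1^2\nu_2^{p-2}$ for all $p\ge2$. Then, with probability at least $1-2d'e^{-t}$,*

$$\Big\|J^{-1}\sum_i\xi_i\Big\|\le\nu_0+C\big(\nu_1\sqrt{t/J}+\nu_2t/J\big).$$

*Proof.* For $|\lambda|\le1/(2\nu_2)$, the power series gives $\|\mathbb E_ie^{\lambda\xi_i}\|\le\exp(|\lambda|\nu_0+2\lambda^2\nu_1^2)$. Iterating the Golden–Thompson inequality yields

$$\mathbb E\operatorname{tr}e^{\lambda\sum\xi_i}\le d'\exp(J|\lambda|\nu_0+2J\lambda^2\nu_1^2).$$

Apply Markov's inequality and optimize over $\lambda$ of either sign. ∎

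**Lemma 2.** *Let $L$ be an $\mathbb R^d$-valued martingale starting at zero, of one of two types:*

- *a sum of independent centered vectors $\xi_l$ with $\sum_l\sup_{\|y\|=1}\|y^\intercal\xi_l\|_{\psi_2}^2\le\varrho$;*
- *a Brownian integral whose spot covariance $c_s$ satisfies $\int\|c_s\|ds\le\varrho$.*

*Let $[L]$ be its total quadratic variation. Then $\sup_s\|L_s\|^2\le2\operatorname{tr}[L]+C\varrho t$ with probability at least $1-e^{-t}$.*

*Proof.* We have $\|L_s\|^2=\operatorname{tr}[L]_s+2I_s$, where $I=\int L_-^\intercal dL$. Apply the maximal inequality to the exponential supermartingale of $\lambda I$. In both cases, with probability at least $1-e^{-t}$,

$$\sup_sI_s\le t/\lambda+C\lambda\varrho\sup_s\|L_s\|^2 .$$

Take $\lambda=1/(4C\varrho)$ and rearrange. ∎

### A.2 A common decomposition

We prove the two theorems together. For known factors, let $N$ be the zero $d\times r$ matrix and let $\mu=0$.

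For unknown factors, replace $X$ by $(\beta^\intercal\beta/d)^{1/2}X$, so that $\beta^\intercal\beta=d\,\mathbb I_r$. Put $N=\beta/d$ and $\mu=m_d/d$. Introduce the infeasible factor observations $X^\star_l=N^\intercal Y^\star_l$. Their noise $\varepsilon_l^x=N^\intercal\varepsilon_l^y$ satisfies Assumption 5.

In both cases, let $M=\mathbb I_d-\beta N^\intercal$, which is an orthogonal projection, and let $U^\star_l=Y^\star_l-\beta X^\star_l$. We have $\|\beta\|\lesssim\sqrt d$ and $\|\beta\|_{\rm row}\lesssim\sqrt r$. The absolute row sums of $\Gamma$, and hence $\|\Gamma\|$, are $O(m_d)$. Define

$$\sigma=\frac K{\sqrt n},\qquad \omega_0=\sigma\theta,\qquad \zeta=\sqrt{\frac{r+\ell}K},\qquad \alpha=\frac{\sqrt rK}n+\frac1{\sqrt K}.$$

Then $\omega_n=\omega_0+\tau_n+r\mu$. For large $n$, (1) and $\omega_n\to0$ give

$$\begin{gathered}\sigma\ge1,\qquad K/n\le K^{-1/2}\le\theta/\sigma,\qquad \zeta\lesssim1,\qquad \sigma\zeta\lesssim\sqrt r\,\theta,\\ \alpha\lesssim\omega_0\wedge\sqrt{r/K},\qquad \sigma^2\rho_d\lesssim d/r.\end{gathered}\tag{A.1}$$

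Window $i$ covers the interval $T_i=((i-1)k_n/n,(i+1)k_n/n]$. Let $\phi_i$ take the values $\varphi_0,\dots,\varphi_{2k_n-1}$ on its successive cells of length $1/n$, and vanish elsewhere. Put

$$x_i=\int\phi_i\,dX,\qquad z_i=\int\phi_i\gamma\,dB.$$

Summation by parts gives

$$\begin{aligned}
\bar X^\star_i&=x_i+v_i,& v_i&=N^\intercal z_i+v_i'+v_i^\varepsilon,& \check X^\star_i&=\check v_i=\check v_i'+\check v_i^\varepsilon,\\
\bar U^\star_i&=u_i,& u_i&=Mz_i+u_i'+u_i^\varepsilon,& \check U^\star_i&=\check u_i=\check u_i'+\check u_i^\varepsilon .
\end{aligned}$$

The superscript $\varepsilon$ marks the noise. The primed terms collect the drift of $Z$, the effect of asynchronous sampling, and the signal left in the sign-alternated sums.

Let $\mathbb E_i$ denote expectation given $\mathcal F_{(i-1)k_n/n}$ and the noise preceding window $i$. A scalar $\xi$ has *size* $s$ if $\mathbb E_i|\xi|^p\le(Cs\sqrt p)^p$ for all $p\ge1$. A Brownian integral over $T_i$ with spot variance $O(Ks^2)$ has size $s$. We claim the following sizes for coordinates and for projections on deterministic unit vectors.

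| Vector | Coordinates | Unit projections |
|---|---|---|
| $x_i$ | | $1$ |
| $N^\intercal z_i,\ v_i^\varepsilon,\ \check v_i^\varepsilon$ | | $r^{-1/2}$ |
| $v_i',\ \check v_i'$ | | $\alpha/\sqrt r\lesssim K^{-1/2}$ |
| $Mz_i$ | $1$ | $\sqrt{d/r}$ |
| $u_i^\varepsilon,\ \check u_i^\varepsilon$ | $\sigma$ | $\sqrt{d/r}$ |
| $u_i',\ \check u_i'$ | $\alpha$ | $\sqrt{d/K}$ |

To verify the table, note that $\max|w_l|\lesssim K^{3/2}/n$ and $\sum w_l^2\lesssim\sigma^2$. Each $u$-term equals the corresponding term for $Y^\star-\beta X$ minus $\beta$ times the corresponding $v$-term. The unprimed entries thus follow from Assumptions 1, 4 and 5 and from $\sigma^2\rho_d\lesssim d/r$.

Next consider the primed entries. The $w_l$ are monotone and satisfy $w_{2k_n+1-l}=-w_l$. Hence $\sum s_lw_l=0$, and all partial sums of $s_lw_l$ are bounded by $\max|w_l|$. Also,

$$Y_{j,t_l^j}-Y_{j,l/n}=-\int\mathbf 1_{\{t_l^j<t\le l/n\}}dY_{j,t}.$$

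So the sampling error and the leftover signal of $Y$ both have the form $\int_{T_i}\Phi_tdY_t$, with $\Phi_t$ diagonal, predictable and of norm $O(K^{3/2}/n)$. Such an integral has size $\sqrt rK/n$ in coordinates and $\sqrt dK/n$ in unit projections. Its analogue for known factors has size $K/n$ in unit projections. Finally, $\int\phi_if\,dt$ has coordinates $O(K^{-1/2})$ and norm $O(\sqrt{d/(rK)})$. This proves the table.

For the terms without noise, the argument shows more: the spot variance is $O(Ks^2)$ and the drift part is $O(s)$, where $s$ is the listed size. In particular,

$$(Mg_tM)_{jj}\lesssim1,\qquad \|N^\intercal g_tN\|\lesssim1/r.$$

Let $\mathrm E_a=\int\langle\phi^2\rangle_ae_tdt$ and $\Gamma_a=\int\langle\phi^2\rangle_ag_tdt$. The weight $\langle\phi^2\rangle_a$ is at most 6 and has integral $Kk_n/n\to1$. Thus the eigenvalues of $\mathrm E_a$ are bounded above and away from zero, and $\Gamma_a\preceq6\Gamma$. Using Cauchy–Schwarz for the last bound, we get

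$$\|N^\intercal\Gamma_aN\|\lesssim\mu,\qquad \|M\Gamma_aN\|\lesssim\sqrt d\,\mu,\qquad \|M\Gamma_aN\|_{\rm row}\lesssim\sqrt\mu.\tag{A.2}$$

Since $\sin^2+\cos^2=1$, the weight $\langle\phi^2\rangle_0$ equals one outside a set of measure $O(K/n)$. Together with $\|\Gamma N\|_{\rm row}\lesssim\sqrt r\mu$ and $\|N^\intercal\Gamma N\|\lesssim\mu$, this gives

$$\|\mathrm E_0-\mathrm E\|\lesssim\theta,\qquad \|M\Gamma_0N\|_{\rm row}\lesssim\theta+\sqrt r\mu,\qquad \|M\Gamma_0M-\Gamma\|_{\rm MAX}\lesssim\theta+r\mu.\tag{A.3}$$

### A.3 Bounds within a fold

The corrected second moments of $(X^\star,U^\star)$ are

$$A_a=\langle(x+v)(x+v)^\intercal-\check v\check v^\intercal\rangle_a,\quad D_a=\langle u(x+v)^\intercal-\check u\check v^\intercal\rangle_a,\quad R_a=\langle uu^\intercal-\check u\check u^\intercal\rangle_a .$$

Let $A_a^\circ=\langle xx^\intercal\rangle_a$ and $D_a^\circ=\langle ux^\intercal\rangle_a$. Split $D_a^\circ=D_a^z+D_a'+D_a^\varepsilon$ according to the three parts of $u_i$. Put

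$$\kappa=\min\{\theta+\mu,\ r^{-1/2}+\sigma K^{-1/2}\}.$$

**Lemma 3.** *W.h.p., for $a=0,\dots,6$,*

$$\|A_a^\circ-\mathrm E_a\|\lesssim\zeta,\quad \|\beta(A_a^\circ-\mathrm E_a)\beta^\intercal\|_{\rm MAX}\lesssim r\theta,\quad \|A_a-A_a^\circ\|\lesssim\theta/\sigma+\mu,\tag{A.4}$$

$$\begin{gathered}\|D_a^z\|_{\rm row}\lesssim\zeta,\quad \|D_a'\|_{\rm row}\lesssim\alpha,\quad \|D_a^\varepsilon\|_{\rm row}\lesssim\sigma\zeta,\\ \|D_a-D_a^\circ-M\Gamma_aN\|_{\rm row}\lesssim\theta,\end{gathered}\tag{A.5}$$

$$\|R_a-M\Gamma_aM\|_{\rm MAX}\lesssim\omega_0,\tag{A.6}$$

$$\|\langle uu^\intercal+\check u\check u^\intercal\rangle_a\|_{\rm MAX}\lesssim\sigma^2,\qquad \|\langle(x+v)(x+v)^\intercal+\check v\check v^\intercal\rangle_a\|\lesssim1,\tag{A.7}$$

$$\|\langle(Mz+u')(Mz+u')^\intercal+\check u'\check u'^\intercal\rangle_a\|\lesssim d/r,\tag{A.8}$$

$$\|D_a\|\lesssim\sqrt d\,\kappa.\tag{A.9}$$

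*Moreover, $\|D_0\|=O_p(\sqrt d\,\chi_n)$.*

*Proof.* The case $a=0$ follows by averaging, so fix a fold. Its windows are disjoint and ordered in time.

*Entrywise and rowwise bounds.* Each matrix in the table below is an average over the windows of the fold. For example, the summand of $R_a-M\Gamma_aM$ is $u_iu_i^\intercal-\check u_i\check u_i^\intercal-\int\phi_i^2Mg_tM\,dt$. Test each summand against coordinate vectors in $\mathbb R^d$ and unit vectors in $\mathbb R^r$.

The noise contributes nothing to the conditional means. Indeed, it is centered and independent of the prices, and $(u_i^\varepsilon,v_i^\varepsilon)$ has the same covariance as $(\check u_i^\varepsilon,\check v_i^\varepsilon)$. The Brownian part of $x_i$ is conditionally uncorrelated with $z_i$, and the squares of both are compensated by the Itô isometry. Only the primed terms and the $O(K^{-1/2})$ drift of $x_i$ remain. The scalar case of Lemma 1 therefore applies with the following parameters, up to constants.

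| Matrix | $\nu_1=\nu_2$ | $\nu_0$ |
|---|---|---|
| $A_a^\circ-\mathrm E_a$ and $D_a^z$ | $1$ | $K^{-1/2}$ |
| $A_a-A_a^\circ-N^\intercal\Gamma_aN$ | $r^{-1/2}$ | $K^{-1/2}$ |
| $D_a'$ | $\alpha$ | $\alpha$ |
| $D_a^\varepsilon$ | $\sigma$ | $0$ |
| $D_a-D_a^\circ-M\Gamma_aN$ | $\sigma r^{-1/2}$ | $K^{-1/2}$ |
| $R_a-M\Gamma_aM$ | $\sigma^2$ | $\alpha$ |

For the operator and row norms, take $t=C(r+\ell)$ and a union bound over rows and over a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. For the entrywise norms, take $t=C\ell$, using the normalized rows of $\beta$ as test vectors in (A.4). With (A.1) and (A.2), this proves (A.4)–(A.6). The same argument without centering proves (A.7).

*Operator bounds in dimension $d$.* Fix a unit vector $(\lambda_i)\in\mathbb R^J$. The martingale part of $\sum_i\lambda_i(Mz_i+u_i')$ satisfies Lemma 2 with $\operatorname{tr}[L]\lesssim d$ and $\varrho\lesssim d/r$. Its drift part has squared norm $O(d)$. The same holds for $\check u_i'$. Taking $t=CJ$ and a net of the unit sphere of $\mathbb R^J$ proves (A.8).

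For the noise, $\|\varepsilon^y_l-\beta\varepsilon^x_l\|^2/d$ is sub-exponential with bounded norm. Since $k_n\gtrsim n^{1/3}$, w.h.p. its sum over every window is $O(k_n)$. On that event, $\sum_i\lambda_iu_i^\varepsilon$, viewed as a sum over $l$, has $\operatorname{tr}[L]\lesssim\sigma^2d$. It satisfies Lemma 2 with $\varrho\lesssim\sigma^2\rho_d\lesssim d/r$. The same net gives

$$\|\langle u^\varepsilon u^{\varepsilon\intercal}+\check u^\varepsilon\check u^{\varepsilon\intercal}\rangle_a\|\lesssim d\sigma^2/K+d/r .$$

By (A.7), (A.8) and Cauchy–Schwarz, $\|D_a\|\lesssim\sqrt d(r^{-1/2}+\sigma K^{-1/2})$. If $r\ell>K$, this is $O(\sqrt d\,\theta)$ and (A.9) follows.

If $r\ell\le K$, let $\xi_i$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $u_ix_i^\intercal$ and $x_iu_i^\intercal$. Then

$$\pm\xi_i^p\preceq(\|u_i\|\|x_i\|)^{p-2}\operatorname{diag}\big(\|x_i\|^2u_iu_i^\intercal,\ \|u_i\|^2x_ix_i^\intercal\big).$$

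The norms $\|u_i\|$ and $\|x_i\|$ have sizes $\sigma\sqrt d$ and $\sqrt r$. By Hölder's inequality, Lemma 1 applies with $\nu_0\lesssim\sqrt{d/K}$, $\nu_1\lesssim\sigma\sqrt d$ and $\nu_2\lesssim\sigma\sqrt{dr}$. Hence

$$\|D_a^\circ\|\lesssim\sqrt d\,\theta\big(1+\sqrt{r\ell/K}\big)\lesssim\sqrt d\,\theta.$$

Together with (A.2) and (A.5), this proves (A.9).

Finally, each row of $D_a-M\Gamma_aN$ averages $J$ vectors with conditional mean $O(\sqrt{r/K})$ in norm and conditional second moment $O(r\sigma^2)$. Thus $\mathbb E\|D_a-M\Gamma_aN\|_{\rm F}^2\lesssim drK/n$. Combining this with (A.2) and (A.9) gives the last claim. ∎

The constants in Lemma 3 do not depend on $C_0\ge1$, and $\zeta^2\le1/C_0+o(1)$. We fix $C_0$ so large that, w.h.p., all $A_a^\circ$ and $A_a$ have eigenvalues bounded above and away from zero.

### A.4 Bounds across folds

Call a random vector *$a$-free* if it is measurable with respect to $\mathcal F_1$ and the noise not used by fold $a$.

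**Lemma 4.** *(i) W.h.p., simultaneously for any given $O(d)$ $a$-free vectors $w\in\mathbb R^r$ and $y\in\mathbb R^d$,*

$$\|D_a^\varepsilon w\|_{\rm MAX}\lesssim\theta\|w\|,\qquad \langle(y^\intercal u)^2+(y^\intercal\check u)^2\rangle_a\lesssim\|y\|^2d/r .$$

*(ii) Let $b\ne c$ be folds of the same parity, and let the $r\times r$ matrix $G$ be a function of the path of $X$. Then, w.h.p.,*

$$\|D_b^\circ GD_c^{\circ\intercal}\|_{\rm MAX}\lesssim(\omega_0+\tau_n)\|G\| .$$

*Proof.* (i) Condition on $\mathcal F_1$ and the noise outside fold $a$. Each coordinate of $D_a^\varepsilon w$ is then a centered sub-Gaussian sum with norm $O(\sigma(w^\intercal A_a^\circ w/J)^{1/2})$. This gives the first bound. For the second, apply Lemma 1 conditionally to the noise terms, and use (A.8) for the other terms.

(ii) We may assume $\|G\|\le1$. The rows of $D_c^\circ$ are $b$-free and have norm $O(\sigma)$. By (i), $\|D_b^\varepsilon GD_c^{\circ\intercal}\|_{\rm MAX}\lesssim\sigma\theta=\omega_0$. The same argument bounds $(D_b^z+D_b')GD_c^{\varepsilon\intercal}$. By (A.5), the remaining products that contain a primed matrix have entries $O(\alpha)=O(\omega_0)$.

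This leaves $D_b^zGD_c^{z\intercal}$. Its entries are $O(\zeta^2)=O(r/K+\omega_0)$, which proves the claim without Assumption 6.

Under Assumption 6, suppose by symmetry that $c$ precedes $b$, and put $w=GD_c^{z\intercal}\iota_k$. The $(j,k)$ entry is

$$J^{-1}\sum_{i\in b}(x_i^\intercal w)\int\phi_i\,\iota_j^\intercal M\gamma\,dB .$$

In the enlarged filtration, every coefficient $x_i^\intercal w$ is known when fold $b$ starts. The entry is therefore a Brownian integral with quadratic variation $O(w^\intercal A_b^\circ w/J)$, which is $O(1/K)$ on the event of Lemma 3. The exponential martingale inequality bounds all entries by $C\sqrt{\ell/K}\le C\omega_0$ w.h.p. ∎

### A.5 The loadings

**Lemma 5.** *The following hold w.h.p. If the factors are unknown, then $\widehat r=r$, and the range of $\widehat P_a$ is spanned by a matrix $\widehat\beta_a$ with $\beta^\intercal(\widehat\beta_a-\beta)=0$. In both cases, $\Delta_a=\widehat\beta_a-\beta$ satisfies*

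$$\|\Delta_a\|\lesssim\|D_a\|,\qquad \|\Delta_a-D_aA_a^{-1}\|_{\rm row}\lesssim\kappa .$$

*Moreover, $\widehat\Theta=\widehat\beta_0\widehat{\mathrm E}\widehat\beta_0^\intercal$ for a symmetric $\widehat{\mathrm E}$ with $\|\widehat{\mathrm E}-A_0\|\lesssim\kappa^2$.*

*Proof.* For known factors, $\Delta_a=D_aA_a^{-1}$ and $\widehat{\mathrm E}=A_0$. For unknown factors,

$$\widehat\Pi_a=\beta A_a\beta^\intercal+\beta D_a^\intercal+D_a\beta^\intercal+R_a,\qquad \beta^\intercal D_a=0,\qquad \beta^\intercal R_a=0.$$

The first term has $r$ eigenvalues of order $d$. By (A.6) and (A.9), each other term has norm $O(d(\omega_0+\mu))=o(d\sqrt S)$. Weyl's inequality gives $\widehat r=r$. The Davis–Kahan theorem gives the stated representation, with $\|\Delta_a\|=o(\sqrt d)$.

The range of $\widehat\beta_a$ is invariant, so $\widehat\Pi_a\widehat\beta_a=d\,\widehat\beta_a\Lambda_a$ for some $\Lambda_a$. Projecting on the span of $\beta$ and on its complement yields

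$$\Lambda_a=A_a+D_a^\intercal\Delta_a/d,\qquad \Delta_a\Lambda_a=D_a+R_a\Delta_a/d .$$

Since $\|\Lambda_a-A_a\|=o(1)$ and $\|R_a\|=o(d)$, we get $\|\Delta_a\|\lesssim\|D_a\|$. Then $\|\Lambda_a-A_a\|\lesssim\kappa^2$.

The upper bound on $K$ in (1) says that $\sigma\le2r$, so

$$\sigma\kappa\le\omega_0+2r\mu=o(1).\tag{A.10}$$

As $\|D_a\|_{\rm row}\lesssim\sigma$ and $\|R_a\|_{\rm MAX}\lesssim1$, the rows of

$$\Delta_a-D_aA_a^{-1}=D_a(\Lambda_a^{-1}-A_a^{-1})+R_a\Delta_a\Lambda_a^{-1}/d$$

have norm $O(\sigma\kappa^2+\kappa)=O(\kappa)$. The last claim holds with $\widehat{\mathrm E}=\Lambda_0(\mathbb I_r+\Delta_0^\intercal\Delta_0/d)^{-1}$. ∎

From now on we define $\widehat P_a$ with the true $r$, and set $\Delta_a=0$ where the representation fails. This changes nothing w.h.p., and makes $\widehat P_a$ and $\Delta_a$ functions of fold $a$ alone for $a\ge1$.

### A.6 The residual covariance matrix

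**Lemma 6.** *W.h.p., $\|\widetilde\Gamma-\Gamma\|_{\rm MAX}\lesssim\omega_n$.*

*Proof.* Fix a triple $(a,b,c)$ and put

$$T=R_a-\Delta_bD_a^\intercal-D_a\Delta_c^\intercal+\Delta_bA_a\Delta_c^\intercal .$$

*Step 1: $T$ is close to $R_a$.* We have $\|D_a^\circ\|_{\rm row}\lesssim\sigma\zeta$ and $\sigma\zeta(\theta/\sigma+\mu)\lesssim\theta$. By (A.2), (A.4), (A.5) and Lemma 5, each of the matrices

$$D_a-D_a^\circ,\qquad \Delta_b-D_b^\circ(A_b^\circ)^{-1},\qquad \Delta_bA_a-D_b^\circ(A_b^\circ)^{-1}A_a^\circ\tag{A.11}$$

has row norm $O(\theta+\sqrt\mu)$, and likewise with $c$ in place of $b$. Substituting these approximations changes the entries of $T$ by at most a constant times

$$\sigma\zeta(\theta+\sqrt\mu)+\theta^2+\mu\lesssim\omega_0+\mu,$$

where we used $\sigma\zeta\sqrt\mu\lesssim\theta\sqrt{r\mu}$. Lemma 4(ii) applies to the three resulting products. Hence

$$\|T-R_a\|_{\rm MAX}\lesssim\omega_n.\tag{A.12}$$

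For known factors, $Q_b\widehat\Pi_aQ_c^\intercal=T$.

*Step 2: unknown factors.* We have $Q_b=Q_b(\mathbb I_d-\widehat\beta_bN^\intercal)$ and $(\mathbb I_d-\widehat\beta_bN^\intercal)Y^\star=U^\star-\Delta_bX^\star$. Therefore $Q_b\widehat\Pi_aQ_c=Q_bTQ_c$. Since $T=MTM$, its $(j,k)$ entry is

$$(\iota_j-y)^\intercal T(\iota_k-\tilde y),\qquad y=M\widehat P_b\iota_j,\qquad \tilde y=M\widehat P_c\iota_k .$$

By (A.11), $\|\Delta_b\|_{\rm row}\lesssim\sigma\wedge\sqrt r$, and the same holds for $\Delta_c$. Since $y=\Delta_b(\widehat\beta_b^\intercal\widehat\beta_b)^{-1}\widehat\beta_b^\intercal\iota_j$, the vectors $y$ and $\xi=\Delta_b^\intercal y$ satisfy

$$\|y\|\lesssim\kappa\sqrt{r/d},\qquad \|\xi\|\lesssim\sqrt r\,\kappa^2\le\kappa\big(1+\sigma\sqrt{r/K}\big)\lesssim\sigma\kappa .$$

Both vectors are $a$-free and $c$-free. Lemma 4(i) gives $\langle(y^\intercal u)^2+(y^\intercal\check u)^2\rangle_a\lesssim\kappa^2$, and the same holds for $\tilde y$. By (A.7) and Cauchy–Schwarz,

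$$|y^\intercal R_a\iota_k|\lesssim\sigma\kappa,\qquad \|D_a^\intercal y\|\lesssim\kappa,\qquad |y^\intercal R_a\tilde y|\lesssim\kappa^2 .$$

The matrices $D_a-D_a^\varepsilon$ and $\Delta_c-D_c^\varepsilon(A_c^\circ)^{-1}$ have bounded row norms. Apply Lemma 4(i) to the $a$-free vector $\xi$ and the $c$-free vector $(A_c^\circ)^{-1}A_a\xi$. This gives

$$\|D_a\xi\|_{\rm MAX}+\|\Delta_cA_a\xi\|_{\rm MAX}\lesssim\|\xi\|\lesssim\sigma\kappa .$$

Thus all four terms of

$$y^\intercal T\iota_k=y^\intercal R_a\iota_k-\iota_k^\intercal D_a\xi-y^\intercal D_a\Delta_c^\intercal\iota_k+\iota_k^\intercal\Delta_cA_a\xi$$

are $O(\sigma\kappa)$, uniformly in $j$ and $k$. By symmetry, so is $\iota_j^\intercal T\tilde y$. The same bounds give $|y^\intercal T\tilde y|\lesssim\sigma^2\kappa^2$. By (A.10), $\|Q_bTQ_c-T\|_{\rm MAX}\lesssim\omega_n$.

*Step 3: averaging.* In both cases, (A.12) and the average over the twelve triples give $\|\widetilde\Gamma-R_0\|_{\rm MAX}\lesssim\omega_n$. Now use (A.6) and (A.3). ∎

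### A.7 Completion of the proofs

*Thresholding.* Choose $C_1$ so that $\|\widetilde\Gamma-\Gamma\|_{\rm MAX}\le S/2$ w.h.p. Entries with $|\Gamma_{jk}|<S/2$ are then set to zero, and every other entry has error at most $3S/2$. Hence $|\widehat\Gamma^S_{jk}-\Gamma_{jk}|\le3(|\Gamma_{jk}|\wedge S)$, and

$$\|\widehat\Gamma^S-\Gamma\|_{\rm MAX}\le3S,\qquad \|\widehat\Gamma^S-\Gamma\|\le3m_dS^{1-q},\qquad \|\widehat\Gamma^S-\Gamma\|_{\rm F}^2\le9dm_dS^{2-q}.\tag{A.13}$$

*Loadings and the covariance matrix.* Lemmas 3 and 5 and (A.3) give $\|\Delta_0\|=O_p(\sqrt d\,\chi_n)$ and, w.h.p.,

$$\|\Delta_0\|_{\rm row}\lesssim\sqrt r(\theta+\mu),\quad \|\widehat{\mathrm E}-\mathrm E\|\lesssim\zeta+\theta+\mu,\quad \|\beta(\widehat{\mathrm E}-\mathrm E)\beta^\intercal\|_{\rm MAX}\lesssim r(\theta+\mu).$$

The first bound proves the claims about the loadings. Indeed, for unknown factors $F=\widehat\beta_0H_1$ with $H_1^\intercal(\mathbb I_r+\Delta_0^\intercal\Delta_0/d)H_1=\mathbb I_r$, and undoing the normalization of $\beta$ gives $H$.

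Next, expand

$$\widehat\Theta-\beta\mathrm E\beta^\intercal=\beta(\widehat{\mathrm E}-\mathrm E)\beta^\intercal+\Delta_0\widehat{\mathrm E}\beta^\intercal+\beta\widehat{\mathrm E}\Delta_0^\intercal+\Delta_0\widehat{\mathrm E}\Delta_0^\intercal .$$

Its entries are $O(r(\theta+\mu))$. Each term has rank at most $r$, and both $\|\Sigma^{-1/2}\beta\|$ and $\|\Sigma^{-1}\|$ are bounded. Its $\Sigma$-norm is therefore

$$O_p\big(\sqrt{r/d}\,(\zeta+\theta+\mu)+\sqrt r\,\chi_n+\sqrt{rd}\,\chi_n^2\big).$$

We have $r\le d$ and $\zeta\le\sqrt r\chi_n+\theta$. Adding (A.13) proves (2).

*The inverses.* If $m_d\omega_n^{1-q}\to0$, then (A.13) gives $\widehat\Sigma\succeq\widehat\Gamma^S\succeq\frac12\lambda_{\min}(\Gamma)\mathbb I_d$ w.h.p., and also the bound for $(\widehat\Gamma^S)^{-1}$.

Since $\Gamma\preceq\Sigma$, we have $\|\Sigma^{-1}\Gamma\|\le\|\Sigma^{-1/2}\|\|\Gamma^{1/2}\|\lesssim\sqrt{m_d}$. The identity

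$$\Sigma^{-1}\beta=(\mathbb I_d-\Sigma^{-1}\Gamma)\beta(\beta^\intercal\beta)^{-1}\mathrm E^{-1}$$

then gives $\|\Sigma^{-1}\beta\|\lesssim\sqrt{m_d/d}$. The same argument gives $\|\widehat\Sigma^{-1}\widehat\beta_0\|\lesssim\sqrt{m_d/d}$. Now write

$$\widehat\Sigma-\Sigma=(\widehat\Gamma^S-\Gamma)+\widehat\beta_0\widehat{\mathrm E}\Delta_0^\intercal+\Delta_0\mathrm E\beta^\intercal+\widehat\beta_0(\widehat{\mathrm E}-\mathrm E)\beta^\intercal ,$$

and multiply by $\widehat\Sigma^{-1}$ on the left and $\Sigma^{-1}$ on the right. Using $\|\Delta_0\|\lesssim\sqrt d\,\omega_n$ and $\|\widehat{\mathrm E}-\mathrm E\|\lesssim\sqrt r\,\omega_n$, we obtain

$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\lesssim m_d\omega_n^{1-q}+\sqrt{m_d}\,\omega_n+\frac{m_d\sqrt r}{d}\,\omega_n\lesssim m_d\omega_n^{1-q}.$$

This proves (3). ∎

## Appendix B Proof of Theorem 3

For the first two claims take $s=1$. For the last take $s=\lfloor(m_d-1)\psi^{-q}/2\rfloor$, which is at least $m_d\psi^{-q}/6$. In each case,

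$$1\le s\le d^{\gamma_0},\qquad s\psi\lesssim1,\qquad 1+2s\psi^q\le m_d,$$

where we may use $\gamma_0=1/4$ when $s=1$. Put $\epsilon=c_1\psi$, with $c_1$ a small constant such that $s\epsilon\le1/128$. Let $p=s\lfloor d/(4s)\rfloor$. Split the assets into groups I and II of size $p$, and a group III of size $d-2p\ge d/2$.

*Step 1: the prior on $\Gamma$.* We adapt the construction of Cai and Zhou (2012). Divide group II into $s$ cells of size $p/s$. For each $i\in{\rm I}$, let $\mathcal S_i$ contain one element of every cell. Draw the family $(\mathcal S_i)$ uniformly, subject to no element belonging to more than $2s$ of the sets. Independently, draw fair bits $\vartheta_i$.

Let $\mathcal H$ be the adjacency matrix of the graph that joins $i$ to $\mathcal S_i$ whenever $\vartheta_i=1$. Set $\Gamma=\mathbb I_d+\epsilon\mathcal H$. All degrees are at most $2s$, so $\Gamma$ is admissible for $\mathcal M$.

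*Step 2: the prior on $\beta$.* Let $r'=r\wedge\lfloor(n^2/\log d)^{1/3}\rfloor$, and define

$$(\varsigma^2,n_*)=\begin{cases}(0,\ \sqrt n),& r'\le\sqrt n,\\ \big(r'/(4n),\ n^2/r'^3\big),& r'>\sqrt n.\end{cases}$$

In both cases,

$$n_*\psi^2\lesssim\log d,\qquad \varsigma^2\log d\le1/4,\qquad \varsigma^2=o(\psi).\tag{B.1}$$

For the first bound, note that $r'<r$ forces $n_*\le8\log d$. For the other two, note that $\varsigma>0$ implies $r'\log d/n\le n/r'^2<1$ and $\psi\ge r'^{3/2}/n$.

On group III, let $\beta$ be $\sqrt d$ times the first $r$ columns of the orthogonal discrete cosine matrix. This block has entries bounded by 2 and Gram matrix $d\,\mathbb I_r$. On groups I and II, let the first $r'$ columns have independent $N(0,\varsigma^2)$ entries, and let the other columns vanish. Call this block $\beta_*$. By (B.1), w.h.p. $\|\beta_*\|_{\rm MAX}\le2$ and $\|\beta_*\|^2\lesssim\varsigma^2d=o(d)$. The prior therefore gives $\mathcal M$ probability $1-o(1)$.

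*Step 3: integrating out the loadings.* Given $X$, group III is independent of the other groups and carries no information on the random parameters. For each remaining asset, take first differences, starting from $Y_0^\star=0$, and multiply by $\sqrt n$. Given $X$ and $\Gamma$, these data are centered Gaussian with covariance

$$\Gamma_*\otimes\mathbb I_n+\mathbb I_{2p}\otimes\mathcal T,\qquad \mathcal T=\varsigma^2\Xi\Xi^\intercal+\Lambda .$$

Here $\Gamma_*$ is the block of $\Gamma$ for groups I and II. The $n\times r'$ matrix $\Xi$ holds the scaled factor increments, which are independent standard normals. The matrix $\Lambda$ is the covariance of the scaled noise differences. Its eigenvalues are

$$4n\sin^2\frac{(2k-1)\pi}{4n+2}\ge\frac{4k^2}{9n},\qquad k=1,\dots,n.$$

Let $\lambda_k$ be the $k$th smallest eigenvalue of $\mathcal T$, and put $t_k=1/(1+\lambda_k)$. After rotating and rescaling, the data are independent vectors with laws $N(0,\mathbb I+t_k\epsilon\mathcal H)$, where $\mathcal H$ is restricted to groups I and II.

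**Lemma 7.** *W.h.p. over $X$, $\sum_kt_k^2\lesssim n_*$.*

*Proof.* We always have $\lambda_k\gtrsim k^2/n$, so $\sum t_k^2\lesssim\sqrt n$. Suppose now that $r'>\sqrt n$. Work in the eigenbasis of $\Lambda$, in which $\Xi$ is still standard Gaussian. Let subscript 1 denote the first $\lfloor r'/2\rfloor$ coordinates, and subscript 2 the rest.

We use two facts about a standard Gaussian matrix $G$ with $r'$ rows. Each holds with probability tending to one as $r'\to\infty$.

- If $G$ has at most $r'/2$ columns, its smallest singular value is at least $\sqrt{r'}/5$ (Davidson and Szarek, 2001, Theorem II.13).
- For a fixed matrix $A$, $\|GA\|\lesssim\sqrt{r'}\|A\|+\|A\|_{\rm F}$. This is Chevet's inequality (Vershynin, 2018, Section 8.7) combined with Gaussian concentration.

The second fact gives $\|\Xi_2^\intercal\Lambda_2^{-1/2}\|\lesssim\sqrt{n/r'}$. With the first, for every $y\in\mathbb R^n$,

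$$\sqrt{r'}\|y_1\|\lesssim\|\Xi_1^\intercal y_1\|\le\|\Xi^\intercal y\|+\|\Xi_2^\intercal y_2\|\lesssim\sqrt{n/r'}\,(y^\intercal\mathcal Ty)^{1/2}.$$

Also $\|y_2\|^2\lesssim(n/r'^2)\,y^\intercal\Lambda y$. Hence $\lambda_1\gtrsim r'^2/n$, and so $\lambda_k\gtrsim(k\vee r')^2/n$ for all $k$. Summing gives $\sum t_k^2\lesssim n^2/r'^3$. ∎

*Step 4: no bit can be tested.* Fix $i\in{\rm I}$. Condition on a path $X$ satisfying Lemma 7, and on $(\vartheta_j,\mathcal S_j)$ for all $j\ne i$. In each cell, fewer than $p/(2s)$ elements already belong to $2s$ sets. The elements of $\mathcal S_i$ are therefore independent, and each is uniform on at least $p/(2s)$ points of its cell.

Let $\mathcal H_0$ be the adjacency matrix when $\vartheta_i=0$, and let $\pi_0$ be the corresponding density of the data. Let $\pi_{\mathcal S}$ be the density when $\vartheta_i=1$ and $\mathcal S_i=\mathcal S$.

For centered Gaussian densities $\pi,\pi',\pi''$ with covariances $\mathbb I$, $\mathbb I+A'$ and $\mathbb I+A''$, where $\|A'\|,\|A''\|<1$, direct integration gives $\int\pi'\pi''/\pi=\det(\mathbb I-A'A'')^{-1/2}$. After whitening, our perturbations have the form $\iota_iy^\intercal+y\iota_i^\intercal$ with $y\perp\iota_i$. It follows that

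$$\int\frac{\pi_{\mathcal S}\pi_{\mathcal S'}}{\pi_0}=\prod_k\Big(1-t_k^2\epsilon^2\,\mathbf 1_{\mathcal S}^\intercal(\mathbb I+t_k\epsilon\mathcal H_0)^{-1}\mathbf 1_{\mathcal S'}\Big)^{-1}.$$

By the Neumann series, the entries of $(\mathbb I+t_k\epsilon\mathcal H_0)^{-1}$ are bounded in absolute value by those of $(\mathbb I-\epsilon\mathcal H_0)^{-1}$. The latter matrix is symmetric with row sums at most 2. So the vector $b=(\mathbb I-\epsilon\mathcal H_0)^{-1}\mathbf 1_{\mathcal S'}$ satisfies $0\le b_j\le2$ and $\sum_jb_j\le2s$.

Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, the product is at most $\exp(\lambda\sum_{j\in\mathcal S}b_j)$, where

$$\lambda=2\epsilon^2\sum_kt_k^2\le Cc_1^2\log d$$

by Lemma 7 and (B.1). Average over $\mathcal S$ cell by cell, using $e^{\lambda b_j}-1\le b_je^{2\lambda}/2$, and then over $\mathcal S'$. The chi-square divergence between the laws given $\vartheta_i=1$ and $\vartheta_i=0$ is at most

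$$\exp(2s^2e^{2\lambda}/p)-1 .$$

Because $s^2/p\lesssim d^{2\gamma_0-1}$, this tends to zero for small $c_1$, uniformly in the conditioning.

Every estimator of $\vartheta_i$ thus errs with probability at least $1/2-o(1)$. Consequently, every estimator of $(\vartheta_i)$ makes at least $p/4$ errors with probability at least $1/3-o(1)$.

*Step 5: from bits to matrices.* An estimate of $\Gamma$ with entrywise error below $\epsilon/2$ recovers every bit.

For the operator norm, note that the $i$th row of the $({\rm I},{\rm II})$ block of $\epsilon\mathcal H$ sums to $s\epsilon\vartheta_i$. Suppose this block is estimated with operator norm error below $s\epsilon/4$. The vector of row sums then has squared error below $p(s\epsilon/4)^2$, so rounding gives fewer than $p/4$ wrong bits.

W.h.p., the $({\rm I},{\rm II})$ blocks of $\Gamma$, $-\Gamma^{-1}$ and $-\Sigma^{-1}$ are all within $s\epsilon/8$ of that block. For $\Gamma^{-1}$ this follows from

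$$\|\Gamma^{-1}-\mathbb I_d+\epsilon\mathcal H\|\le8s^2\epsilon^2\le s\epsilon/16.$$

For $\Sigma^{-1}$, the Woodbury formula shows that the block of $\Gamma^{-1}-\Sigma^{-1}$ on groups I and II is

$$\Gamma_*^{-1}\beta_*(\mathbb I_r+\beta^\intercal\Gamma^{-1}\beta)^{-1}\beta_*^\intercal\Gamma_*^{-1}.$$

Its norm is at most $4\|\beta_*\|^2/d\lesssim\varsigma^2=o(\epsilon)$.

Hence, under the prior, any estimator of $\Gamma$ has entrywise error at least $\epsilon/2$ with probability at least $1/3-o(1)$. With the same probability, any estimator of $\Omega$ has operator norm error at least $s\epsilon/8$. The prior gives $\mathcal M$ probability $1-o(1)$, so the two choices of $s$ prove the theorem. ∎
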